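\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bard}{\bar{d}}

\begin{document}

\title{A Short Proof of the Trade-off between Sample Complexity and Query Difficulty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the recovery of $k$ bits from random parity queries that involve $\bard$ bits on average. Chung, Lee, and Hero showed that $O(\max\{k,(k\log k)/\bard\})$ answers suffice when the query sizes follow a truncated Soliton distribution, and that this order is optimal. We give a short, self-contained proof of their theorem. It combines a union bound with two elementary facts: a count $N$ is odd with probability at least $\mathbb{E}[N-N(N-1)]$, and one of any two consecutive integers is odd. Error patterns of all weights are handled by the same calculation. For every $k$ and every truncation point, we find that $26\max\{k,(k\log k)/\bard\}$ answers give error probability at most $1/k$.
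\end{abstract}

\section{Introduction}

In crowdsourcing, clustering, and related data acquisition tasks, unknown labels are learned by asking questions about groups of them. Suppose that $k$ objects carry binary labels and that each worker is asked for the parity of the labels in some subset. Workers may decline to answer, so the designer cannot rely on any particular query. Fountain codes~\cite{luby,raptor} meet this requirement by drawing the queries independently from a common distribution. The cost of such a design is measured by the mean size $\bard$ of a query, called the \emph{query difficulty}, and by the number $n$ of answers needed, called the \emph{sample complexity}.

Queries about single labels lead to the coupon collector problem and require $\Theta(k\log k)$ answers, while uniformly random subsets require only $\Theta(k)$. Ahn, Lee, and Suh~\cite{ahn} determined the behavior between these extremes for queries of one fixed size. Chung, Lee, and Hero~\cite{clh} allowed the size to be random. Their main theorem says that truncated Soliton distributions achieve the optimal order
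\begin{equation}
n=\Theta\left(\max\{k,(k\log k)/\bard\}\right).
\end{equation}
The theorem reappears in~\cite{clkh} together with results on almost exact recovery, and noisy queries of bounded size are treated in~\cite{kc}.

The proof in~\cite{clh} starts from a union bound over the weight $s$ of an error pattern. The work lies in estimating the probability that a query meets the pattern an odd number of times. For this, \cite{clh} imports a three-regime inequality for sums of products of binomial coefficients due to Ahn, Lee, and Suh, and recasts it in terms of the query size. It then averages over the size in four separate ranges of $s$, one of which uses Stirling's formula and a further split at $\sqrt{k}$. For a single query size, the parity probability has also been estimated by a pairing argument~\cite[Lemma~2]{lpn}.

Our contribution is a proof that keeps the union bound and replaces everything after it. Let $t=s/k$. A query of size $d$ has odd intersection with the pattern with probability at least $dt-d(d-1)t^2$. The Soliton weight $1/(d(d-1))$ turns this into $t/(d-1)-t^2$, so the average over $d$ is a harmonic sum, up to a loss of at most $t$. Comparing queries of sizes two and three makes up for that loss. The argument needs no imported estimate and no division into ranges of $s$.

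The quadratic bound is a Bonferroni inequality, familiar from standard proofs of the Valiant--Vazirani lemma~\cite{vv}. It counts queries that meet the pattern exactly once. Luby~\cite{luby} designed the Soliton distribution around events of this kind, which drive iterative decoding, and \cite{clkh} uses them for almost exact recovery with the truncated distribution.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the theorem next to the known converse. Section~\ref{sec:proof} derives the theorem from one lemma, which is proved in the Appendix. Section~\ref{sec:con} has closing remarks.

\subsection{Notations}
Products of binary matrices and vectors are taken modulo $2$. The weight of a binary vector is its number of ones. Logarithms are natural. We write $H_j=\sum_{i=1}^{j}1/i$, with $H_0=0$, and recall that $H_j\geq\log(j+1)$.

\section{Model and Problem Statement}\label{sec:model}

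The unknown vector $\bx=(X_1,\dots,X_k)^T$ is uniform on $\{0,1\}^k$. A query $\bv\in\{0,1\}^k$ is drawn by choosing a degree $d$ with probability $\Omega_d$ and then a uniformly random vector of weight $d$. The query difficulty is $\bard=\sum_d d\,\Omega_d$.

The $n$ answered queries are independent copies of $\bv$, independent of $\bx$, and they form the rows of an $n\times k$ matrix $A$. The decoder sees $A$ and the answers $A\bx$. Its smallest possible error probability is
\begin{equation}
P_e^{(k)}=\min_{\hat{\bx}(\cdot)}\Pr\big(\hat{\bx}(A,A\bx)\neq\bx\big).
\end{equation}
The problem is to determine how large $n$ must be, in terms of $k$ and $\bard$, for $P_e^{(k)}$ to vanish as $k\to\infty$.

\section{Main Results: Sample Complexity for a Given Query Difficulty}\label{sec:main}

We begin with the known converse~\cite{raptor,clh}. Its standard proof is included for completeness and is not used later.

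\begin{prop}\label{prop:lower}
{\it Let $u>0$ and $k^u\geq4$. For any degree distribution, $P_e^{(k)}\leq k^{-u}$ implies
\begin{equation}
n\geq\min\{1,u/4\}\cdot\max\left\{k,\frac{k\log k}{\bard}\right\}.
\end{equation}}
\end{prop}
\begin{IEEEproof}
Given $A$, a decoder has at most $2^n$ possible outputs, so it succeeds with probability at most $2^{n-k}$. Hence $n\geq k$, and we may assume $\bard<\log k\leq k/2$. With probability $(1-\bard/k)^n\geq e^{-2n\bard/k}$, no query involves $X_1$, and then any decoder errs with probability at least $1/2$. Therefore $2n\bard/k\geq u\log k-\log2\geq(u/2)\log k$.
\end{IEEEproof}

For achievability, fix $D\in\{2,\dots,k\}$ and take the Soliton distribution truncated at $D$:
\begin{equation}\label{eqn:sol}
\Omega_1=\frac1D,\qquad \Omega_d=\frac{1}{d(d-1)}\quad(2\leq d\leq D),\qquad \Omega_d=0\quad\text{otherwise}.
\end{equation}
Its query difficulty is $\bard=1/D+H_{D-1}=H_D$. The following is \cite[Theorem~1]{clh}, with an explicit constant and error bound.

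\begin{thm}\label{thm:main}
{\it Let $2\leq D\leq k$, and let the degrees follow~\eqref{eqn:sol}. If
\begin{equation}\label{eqn:n}
n\geq26\max\left\{k,\frac{k\log k}{\bard}\right\},
\end{equation}
then $P_e^{(k)}\leq1/k$. In particular, $P_e^{(k)}\to0$ as $k\to\infty$, uniformly in $D$.}
\end{thm}

Since $D$ may depend on $k$ in any way, the theorem covers query difficulties from $\Theta(1)$ to $\Theta(\log k)$. Proposition~\ref{prop:lower} with $u=1$ shows that~\eqref{eqn:n} is optimal up to a constant factor throughout this range.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The answers determine $\bx$ unless $A\bz=\bzero$ for some $\bz\neq\bzero$. For $\bz$ of weight $s$, let $p_s=\Pr(\bv\cdot\bz=1)$, which by symmetry depends on $\bz$ only through $s$. The rows of $A$ are independent, so the union bound gives
\begin{equation}\label{eqn:union}
P_e^{(k)}\leq\sum_{s=1}^k\binom{k}{s}(1-p_s)^n\leq\sum_{s=1}^k\left(\frac{ek}{s}\right)^{s}e^{-np_s}.
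\end{equation}
We use two lower bounds on $p_s$, both valid at every weight.

\begin{lem}\label{lem:odd}
{\it Let $1\leq s\leq k$ and $t=s/k$. Under the distribution~\eqref{eqn:sol},
\[
\textup{(a)}\quad p_s\geq t\big(\min\{\bard,\log(1/t)\}-1\big),
\qquad\qquad
\textup{(b)}\quad p_s\geq t/6.
\]}
\end{lem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Adding twelve times (b) to (a) yields
\[
13\,p_s\geq\frac{s}{k}\big(1+\min\{\bard,\log(k/s)\}\big).
\]
By~\eqref{eqn:n}, we have both $n\geq26k$ and $n\bard\geq26k\log(k/s)$. Hence
\begin{equation}\label{eqn:exp}
np_s\geq2s\big(1+\log(k/s)\big)=2s\log(ek/s).
\end{equation}
Substituting this into~\eqref{eqn:union} and using $(s/k)^s\leq s/k$, we obtain
\begin{equation}\label{eqn:end}
P_e^{(k)}\leq\sum_{s=1}^k\left(\frac{s}{ek}\right)^{s}\leq\frac1k\sum_{s=1}^\infty se^{-s}=\frac{e}{(e-1)^2}\cdot\frac1k<\frac1k.
\end{equation}
This proves Theorem~\ref{thm:main}.

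\section{Conclusions}\label{sec:con}

The trade-off of~\cite{clh} follows from the single inequality~\eqref{eqn:exp}, which holds for all $1\leq s\leq k$. This includes the all-ones pattern $s=k$, which the reflection $s\mapsto k-s$ used in~\cite{clh} sends to $0$ and so leaves to be checked separately. The same calculation gives any polynomial error rate. If $26$ is replaced by $13(u+1)$ with $u\geq1$, each term of the first sum in~\eqref{eqn:end} is raised to the power $u$, and so $P_e^{(k)}\leq k^{-u}$.

The constant $26$ is smaller than the $68$ that arises in~\cite{clh}, but we have not optimized it. The simulations in~\cite{clh} suggest a transition near $n=(k\log k)/\bard$, and it would be interesting to locate this transition by a comparably short argument.

\appendix[Proof of Lemma~\ref{lem:odd}]

Fix $\bz$ of weight $s$, and list its entries in uniformly random order as $B_1,\dots,B_k$. The integer $N_d=B_1+\dots+B_d$ is distributed as the number of ones of $\bz$ met by a query of degree $d$. Thus
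\[
p_s=\sum_{d=1}^D\Omega_d\,q_d,\qquad\text{where } q_d=\Pr(N_d\text{ is odd}).
\]
Also $\mathbb{E}[B_i]=t$, and $\mathbb{E}[B_iB_j]=\frac{s(s-1)}{k(k-1)}\leq t^2$ for $i\neq j$.

(a) For an integer $N$, the quantity $N-N(N-1)=N(2-N)$ equals $1$ if $N=1$ and is at most $0$ otherwise. Since $N_d(N_d-1)$ is the sum of $B_iB_j$ over ordered pairs of distinct $i,j\leq d$,
\[
q_d\geq\mathbb{E}\big[N_d-N_d(N_d-1)\big]\geq dt-d(d-1)t^2.
\]
Let $m=\min\{D,\lceil1/t\rceil\}$, so that $(m-1)t\leq1$. Keeping only the degrees $d\leq m$ gives
\[
p_s\geq\frac{t}{D}+\sum_{d=2}^m\left(\frac{t}{d-1}-t^2\right)\geq t\left(\frac1D+H_{m-1}-1\right).
\]
If $m=D$, then $1/D+H_{m-1}=\bard$. Otherwise $m\geq1/t$, and $H_{m-1}\geq\log m\geq\log(1/t)$.

(b) If $D=2$, then $p_s\geq\Omega_1q_1=t/2$. If $D\geq3$, then $\Omega_2,\Omega_3\geq1/6$. Whenever $B_3=1$, the integers $N_2$ and $N_3$ are consecutive, so one of them is odd. Hence $6p_s\geq q_2+q_3\geq\Pr(B_3=1)=t$. \hfill$\blacksquare$

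\begin{thebibliography}{9}

\bibitem{luby}
M.~Luby, ``LT codes,'' in \emph{Proc. 43rd IEEE Symp. Foundations of Computer Science}, 2002, pp.~271--280.

\bibitem{raptor}
A.~Shokrollahi, ``Raptor codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, pp.~2551--2567, 2006.

\bibitem{ahn}
K.~Ahn, K.~Lee, and C.~Suh, ``Community recovery in hypergraphs,'' in \emph{Proc. 54th Allerton Conf. Communication, Control, and Computing}, 2016. Extended version: arXiv:1709.03670.

\bibitem{clh}
H.~W. Chung, J.~O. Lee, and A.~O. Hero, ``Fundamental limits on data acquisition: Trade-offs between sample complexity and query difficulty,'' arXiv:1712.00157, 2017.

\bibitem{clkh}
H.~W. Chung, J.~O. Lee, D.~Kim, and A.~O. Hero, ``Parity queries for binary classification,'' arXiv:1809.00901, 2018.

\bibitem{kc}
D.~Kim and H.~W. Chung, ``Binary classification with XOR queries: Fundamental limits and an efficient algorithm,'' arXiv:2001.11775, 2020.

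\bibitem{lpn}
``Decoding sparse LPN at constant noise,'' arXiv:2612.20475, 2026.

\bibitem{vv}
L.~G. Valiant and V.~V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theoret. Comput. Sci.}, vol.~47, pp.~85--93, 1986.

\end{thebibliography}

\end{document}
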